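\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Primal-Dual Bundle Method with Oracle Complexity\\ Additive in the Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting planes in the multiplier space let first-order methods solve convex programs with few constraints at nearly the unconstrained rate. In the classical nested schemes, however, the number $m$ of constraints multiplies the cost of the accelerated gradient method. We show that the two costs can be added instead. We consider convex composite programs that have a KKT pair satisfying known bounds and whose Lagrangian has a $\beta$-smooth differentiable part, uniformly over a bounded multiplier set. For these programs, a deterministic primal-dual bundle method finds an $\epsilon$-solution with $O(N_\epsilon\log N_\epsilon+m\log(1/\epsilon))$ exact oracle calls. Here $N_\epsilon$ is the optimal complexity without constraints: $O(\sqrt{\beta R^2/\epsilon})$ for initial distance $R$, and $O(\sqrt{\beta/\mu}\log(1/\epsilon))$ for a $\mu$-strongly convex objective. A call returns function values, a single gradient of the Lagrangian, or a proximal point, so no Jacobian is ever formed. Without strong convexity, in high dimension and at high accuracy, both terms are optimal for deterministic methods up to one logarithmic factor each. The results concern oracle calls only: between calls, the method computes centers of gravity of log-concave densities on $\R^m$.
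\end{abstract}

\section{Introduction}\label{sec:intro}

We study convex composite programs with $m$ constraints:
\begin{equation}\label{problem}
\begin{split}
\underset{x\in\R^n}{\operatorname{minimize}}~~~& F(x)=f(x)+h(x)\\
\operatorname{subject~to}~~& c_i(x)\le 0~~(i\in\mathcal I),\qquad c_i(x)=0~~(i\notin\mathcal I),
\end{split}
\end{equation}
where $\mathcal I\subseteq\{1,\ldots,m\}$. The functions $f$ and $c_i$, $i\in\mathcal I$, are convex and smooth, the other $c_i$ are affine, and $h$ is convex but may be nonsmooth or extended-valued. Examples include Neyman--Pearson classification, learning under fairness constraints, and risk-constrained portfolio selection \cite{xu2022}. Write $c=(c_1,\ldots,c_m)$ and let $c'$ be its Jacobian. Primal-dual first-order methods access problem \eqref{problem} through three oracles:
\begin{enumerate}[(O1)]
\item the values $f(x)$ and $c(x)$ at a point $x$;
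\item the vector $\nabla f(x)+c'(x)^Tv$ for a point $x$ and \emph{one} multiplier $v$;
\item the point $\prox_{\lambda h}(x)$ for some $\lambda>0$, together with the value of $h$ there.
\end{enumerate}
In reverse-mode differentiation, (O2) is a single backward pass, whereas the full Jacobian generally takes $m$ passes.

Without constraints, accelerated gradient methods reach accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ calls, or with $O(\sqrt\kappa\log(1/\epsilon))$ calls if the objective is strongly convex with condition number $\kappa$ \cite{nesterov2018}. With constraints, standard primal-dual methods need $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$ calls, respectively \cite{nemirovski2004,hamedani2021}. These orders cannot be improved while the number of calls is below a constant fraction of $m$ \cite{ouyang2021}. There are two classical ways to recover the unconstrained dependence on $\epsilon$. One linearizes all constraints in every iteration \cite{nesterov2018,zhang2022}, which costs a full Jacobian per accelerated step. The other runs a cutting-plane method on the dual problem and computes each cut by an accelerated method \cite{xu2022,usmanova2021,gladin2021}. In this way Xu \cite{xu2022} obtains $O(m\sqrt\kappa\log^3(1/\epsilon))$ for strongly convex problems and $\tilde O(m/\sqrt\epsilon)$ for convex ones. Counted in calls to (O1)--(O3), both approaches pay the \emph{product} of $m$ and the unconstrained complexity.

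The primal-dual bundle methods of Zheng, Liu, and Wu \cite{zheng2025} suggest another route. For linear equality constraints, they observe that every primal iterate, however inaccurate, gives a valid cutting plane of the dual function. A dual model can therefore be built at the price of one gradient step per cut. Their aim is to accelerate dual ascent and the method of multipliers with this model. Their experiments show a gain, but the proved rates have the same order as those of the methods without memory. This leaves open how much a dual model made of cheap cuts can achieve.

We show that it can reduce the oracle cost of the constraints to an additive term, apart from one logarithmic factor. Our contributions are the following.
\begin{enumerate}[1)]
\item We design a primal-dual method, the bundle center method (BCM), in which cheap cuts localize the multiplier while a single accelerated primal sequence continues without restarts.
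\item Suppose that the differentiable part of the Lagrangian is uniformly smooth on a bounded multiplier set and that a KKT pair satisfies known bounds (Assumption \ref{asm}). We prove that BCM needs
\[
O\big(N_\epsilon\log (2N_\epsilon)+m\log(1/\epsilon)\big)
\]
calls to (O1)--(O3), where $N_\epsilon$ is the unconstrained complexity (Theorem \ref{thm:upper}). Once the smoothness constant is fixed, the sizes of the multiplier and of the Jacobian enter only through the logarithm.
\item We prove that, for $m\ge3$, $n>2m$, and high accuracy, deterministic methods need $\Omega(m\log(1/\epsilon)/\log m)$ calls, even for known linear equality constraints (Theorem \ref{thm:lower}). With the classical unconstrained lower bound, this shows that BCM is optimal up to logarithmic factors for convex problems in high dimension.
\end{enumerate}
These statements assume exact oracles and exact arithmetic. We do not bound the arithmetic cost of BCM.

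The closest recent work is that of Fomin and Gasnikov \cite{fomin2026}, who show that saddle-point problems with a low-dimensional concave block do not require accurate inner solves. They run a block of accelerated steps with the multiplier frozen and then cut once. They allow a general concave dependence on the multiplier, while we use that the Lagrangian is affine in it. Under the usual accelerated estimate, $m$ blocks of $K$ steps with fresh momentum give an error of order $1/(mK^2)$, which amounts to $\sqrt{m/\epsilon}$ gradients. An additive bound calls for momentum that survives changes of the multiplier. To the best of our knowledge, Theorem \ref{thm:upper} is the first additive bound for problem \eqref{problem} with nonlinear constraints.

BCM uses several known ideas. These are the center-of-gravity method \cite{levin1965,newman1965}, level sets of a bundle model \cite{lnn1995}, continuous exponential weights \cite{cover1991}, optimistic gradient steps \cite{rakhlin2013}, acceleration by evaluating gradients at running averages \cite{wang2018,cutkosky2019}, and Dantzig--Wolfe primal recovery \cite{dantzig1960}. The new ingredients are an inner loop whose length is amortized over the whole run and an averaging rule that makes the Jacobian unnecessary.

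Section \ref{sec:alg} constructs the method, Section \ref{sec:conv} states the upper and lower bounds, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\textbf{Notation and Definition.} Norms are Euclidean for vectors and spectral for matrices, $\log$ is the natural logarithm, and $\tilde O$ hides logarithmic factors. The projection onto a closed convex set $X$ is $\Pi_X$, and $\prox_{\lambda h}(x)$ is the minimizer of $h+\frac1{2\lambda}\|\cdot-x\|^2$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Every convex $\beta$-smooth $\varphi$ on $\R^n$ satisfies \cite[Theorem 2.1.5]{nesterov2018}
\begin{equation}\label{eq:smooth}
\frac1{2\beta}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le \varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}\le\frac\beta2\|y-x\|^2 .
\end{equation}

\section{Algorithm Development}\label{sec:alg}

The method takes as input a point $x^0$, an accuracy $\epsilon$, and the constants $\beta,\mu,R,D,M$ of Assumption \ref{asm} below. In particular, $R$ bounds the distance from $x^0$ to a solution and $D$ bounds the norm of an optimal multiplier. The number $N$ of outer iterations and a parameter $\gamma>0$ are fixed in Theorem \ref{thm:upper}.

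\subsection{Preliminaries: the Lagrangian and its cutting planes}

Define
\begin{gather*}
\phi(x,v)=f(x)+\ip{v}{c(x)},\qquad L(x,v)=\phi(x,v)+h(x),\\
X=\{x:\|x-x^0\|\le R\},\qquad V=\{v\in\R^m:\|v\|\le 2D,~v_i\ge0\text{ for }i\in\mathcal I\}.
\end{gather*}
Let $F^\star$ be the optimal value. Let $\operatorname{viol}(x)$ be the norm of the vector with entries $\max\{c_i(x),0\}$ for $i\in\mathcal I$ and $c_i(x)$ for $i\notin\mathcal I$. We measure accuracy by
\begin{equation}\label{eq:err}
\err(x)=\max_{v\in V}L(x,v)-F^\star=F(x)-F^\star+2D\operatorname{viol}(x).
\end{equation}
An optimal multiplier of norm at most $D$ gives $F(x)-F^\star\ge-D\operatorname{viol}(x)$. Hence both $|F(x)-F^\star|$ and $D\operatorname{viol}(x)$ are at most $\err(x)$.

For any $\xi\in\operatorname{dom}h$, the affine function $L(\xi,\cdot)$ majorizes the dual function. These are the cuts used in \cite{zheng2025}. An accelerated analysis needs a different object, namely the linearization of $\phi(\cdot,v)$ at a point $x^k$, evaluated at a prescribed point $z^k$. If a cut is generated at a trial point $\xi$ instead of $z^k$, this linearization changes by $\ip{\nabla_x\phi(x^k,v)}{\xi-z^k}$. Knowing $\nabla_x\phi(x^k,v)$ for all $v$ would require the Jacobian. We therefore add to each cut a term $\ip{p}{\xi-z^k}$ with a free variable $p\in\R^n$, and let a quadratic penalty control $p$.

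\subsection{Algorithm}

\subsubsection{Averaging with checkpoints}

Let $B=\lfloor\log_2N\rfloor+1$, $S_0=0$, and $\tau_0=1$. For $k=1,\ldots,N$, define $a_k>0$ and the associated parameters by
\begin{equation}\label{eq:weights}
\begin{gathered}
25\beta B^2a_k^2=\tau_{k-1}S_k,\qquad S_k=S_{k-1}+a_k,\qquad \tau_k=1+\mu S_k,\\
w_k=\frac{S_k}{B},\qquad \lambda_k=\frac{a_k}{\tau_{k-1}},\qquad \sigma_k^2=\frac{2\gamma\beta B^2}{S_k}.
\end{gathered}
\end{equation}
For an integer $i\ge1$, let $i'$ be $i$ plus the largest power of two dividing $i$, as in a binary indexed tree \cite{fenwick1994}. The iterate $x^i$ is kept as a checkpoint until time $i'$. The checkpoints at time $k$ are thus indexed by $I_k=\{i:1\le i<k<i'\}$. Given $z^1,\ldots,z^k$, we define $x^k$ by
\begin{equation}\label{eq:avg}
W_kx^k+\sum_{i\in I_k}w_ix^i=\sum_{i=1}^ka_iz^i,\qquad W_k=S_k-\sum_{i\in I_k}w_i .
\end{equation}
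Lemma \ref{lem:avg} shows that $W_k>0$. Without checkpoints, $x^k$ would be the usual running average.

\subsubsection{The potential and its centers}

Each outer iteration $k$ has its own free variable $p^k\in\R^n$. Let $\bp=(p^1,\ldots,p^N)$, with the convention $p^i=0$ for $i>N$. The bundle is stored in a convex potential $\Psi_k(\bp,v)$, initialized as
\begin{equation}\label{eq:P}
\Psi_0(\bp,v)=P(\bp)=\frac1{4\beta}\sum_{i=1}^Nw_i\|p^i-p^{i'}\|^2 .
\end{equation}
During iteration $k$ we work with
\begin{equation}\label{eq:psi}
\psi(p,v)=\frac1\gamma\min\{\Psi_{k-1}(\bp,v):p^k=p\}.
\end{equation}
For a polyhedron $K\subseteq\R^n\times\R^m$, let
\[
\rho_K(v)=\sup\{e^{-\psi(p,v)}:(p,v)\in K\},\qquad \mass(K)=\int_V\rho_K(v)\,dv,
\]
where the supremum over an empty set is $0$. When $\rho_K(v)>0$, the supremum is attained at a unique point $\pi_K(v)$. If $\mass(K)>0$, the \emph{center} of $K$ is
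\begin{equation}\label{eq:center}
(p_K,v_K)=\frac1{\mass(K)}\int_V(\pi_K(v),v)\,\rho_K(v)\,dv .
\end{equation}
Thus we optimize over the high-dimensional variables and integrate only over the multiplier.

\subsubsection{The updates}

Set $u^0=x^0$. Iteration $k=1,\ldots,N$ of \textbf{BCM} has three parts.

\begin{itemize}
\item \textbf{Prediction.} Let $(p_1,v_1)$ be the center of $K_0=\R^n\times\R^m$. Set $z^k=\Pi_X(u^{k-1}+\lambda_kp_1)$ and compute $x^k$ from \eqref{eq:avg}.

\item \textbf{Dual bundle update.} For $j=1,2,\ldots$, let $(p_j,v_j)$ be the center of $K_{j-1}$ and compute
\begin{equation}\label{eq:trial}
\xi_j=\prox_{\lambda_kh}\big(z^k-\lambda_k(\nabla_x\phi(x^k,v_j)+p_j)\big),\quad d_j=\xi_j-z^k,\quad s_j=-p_j-\frac{d_j}{\lambda_k}.
\end{equation}
With $t_j=\gamma/(\gamma+2\beta a_k\|\xi_j-x^k\|^2)$, form the affine cut and its level
\begin{align}
C_j(p,v)&=\phi(x^k,v)+\frac{\phi(x^k+t_j(\xi_j-x^k),v)-\phi(x^k,v)}{t_j}+h(\xi_j)+\ip{p}{d_j},\label{eq:cut}\\
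\nu_j&=C_j(p_j,v_j)+2\sigma_k\|d_j\|.\label{eq:level}
\end{align}
For $t\in\R$, define
\[
K_j(t)=\Big\{(p,v):a_k\Big(\max_{i\le j}\nu_i-\min_{i\le j}C_i(p,v)\Big)\le\gamma t\Big\},\qquad K_j=K_j(0).
\]
Stop at the first index $j=J_k$ for which
\begin{equation}\label{eq:stop}
\mass(K_j(-1))\le e^{-2}\mass(K_j).
\end{equation}
Set $\nu^k=\max_{j\le J_k}\nu_j$, $\hat q^k=\min_{j\le J_k}C_j$, and
\begin{equation}\label{eq:Psi}
\Psi_k(\bp,v)=\Psi_{k-1}(\bp,v)+a_k\big(\nu^k-\hat q^k(p^k,v)\big).
\end{equation}

\item \textbf{Primal update.} Choose $j\le J_k$ with $\nu_j=\nu^k$ and set
\begin{equation}\label{eq:u}
\tilde u^k=\Pi_X(u^{k-1}-\lambda_ks_j),\qquad u^k=\frac{\tau_{k-1}\tilde u^k+\mu a_k\xi_j}{\tau_k}.
\end{equation}
\end{itemize}

To define the output, write $\xi^k_j$ and $C^k_j$ for the trial points and cuts of iteration $k$. For weights $\alpha^k_j\ge0$ with $\sum_j\alpha^k_j=1$ for each $k$, let $\Psi^\alpha$ be $\Psi_N$ with each $\hat q^k$ replaced by $\sum_j\alpha_j^kC_j^k$. Then $\Psi_N=\max_\alpha\Psi^\alpha$, and $\Psi^\alpha$ is convex in $(\bp,v)$ and affine in $\alpha$. Since $\alpha$ ranges over a compact convex set, the minimax theorem \cite{sion1958} gives an $\alpha$ such that
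\begin{equation}\label{eq:minimax}
\min_{\bp,\,v\in V}\Psi^\alpha(\bp,v)=\min_{\bp,\,v\in V}\Psi_N(\bp,v).
\end{equation}
BCM returns
\begin{equation}\label{eq:output}
\hat x=\frac1{S_N}\sum_{k=1}^Na_k\sum_{j=1}^{J_k}\alpha_j^k\xi_j^k .
\end{equation}

\begin{remark}
With $t_j=1$ and $p=0$, the cut \eqref{eq:cut} would be the cut $L(\xi_j,\cdot)$ of \cite{zheng2025}. The smaller value of $t_j$ brings it close to the linearization at $x^k$ for all $v\in V$ at once, using function values only.
\end{remark}

\subsubsection{Solving the subproblems in BCM}

Each inner step calls each of (O1)--(O3) once. Each outer iteration makes one further call to (O1), at $x^k$. All other computations use only stored data. Evaluating $\rho_K(v)$ is a strongly convex quadratic program, and the weights in \eqref{eq:minimax} are the multipliers of an explicit convex program. Masses and centers are integrals against log-concave densities on $\R^m$. As in the center-of-gravity method, we take these quantities to be computed exactly. Random walks \cite{bertsimas2004} are the natural way to approximate them, but we do not analyze such an implementation.

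\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions and assisting lemmas}

\begin{assumption}\label{asm}
There are known constants $\beta,R,D,M>0$ and $\mu\in[0,\beta]$ such that:
\begin{enumerate}[(a)]
\item For every $v\in V$, the function $\phi(\cdot,v)$ is convex and $\beta$-smooth on $\R^n$.
\item The function $h$ is proper and closed, and $h-\frac\mu2\|\cdot\|^2$ is convex.
\item Problem \eqref{problem} has a KKT pair $(x^\star,v^\star)$ with
\[
\|x^\star-x^0\|\le R,\qquad\|v^\star\|\le D,\qquad \|c(x^\star)\|+R\|c'(x^\star)\|\le M .
\]
\end{enumerate}
\end{assumption}

If $f$ is $\beta_f$-smooth and $c'$ is $\beta_c$-Lipschitz, part (a) holds with $\beta=\beta_f+2D\beta_c$. For affine constraints one can take $\beta=\beta_f$. If $f$ rather than $h$ is $\mu$-strongly convex, we move $\frac\mu2\|\cdot\|^2$ from $f$ to $h$. Each oracle call for the new splitting costs one call for the old one.

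Assumption \ref{asm} is in force in Lemmas \ref{lem:avg}--\ref{lem:primal}. With $p^\star=\nabla_x\phi(x^\star,v^\star)$, part (c) gives
\begin{equation}\label{eq:KKT}
-p^\star\in\partial h(x^\star),\qquad L(x^\star,v)\le L(x^\star,v^\star)=F^\star,\qquad\|v-v^\star\|\le3D\qquad(v\in V).
\end{equation}
The analysis also uses the notation
\begin{gather*}
g^k(v)=\nabla_x\phi(x^k,v),\qquad \phi^k(x,v)=\phi(x^k,v)+\ip{g^k(v)}{x-x^k},\\
\bar z=\frac1{S_N}\sum_{k=1}^Na_kz^k,\qquad \bp[p,v]=\big(p-g^1(v),\ldots,p-g^N(v)\big).
\end{gather*}

The first lemma explains the checkpoints. The penalty $P$ is strong enough to control each $p^k$ separately, and yet the averaging rule pays for it.

\begin{lemma}\label{lem:avg}
\textbf{(Averaging)}
\begin{enumerate}[(a)]
\item For each $k$, we have $W_k\ge w_k$ and $P(\bp)\ge\frac{\gamma}{2\sigma_k^2}\|p^k\|^2$. Moreover, $P(p,\ldots,p)\le\frac{S_N}{4\beta}\|p\|^2$.
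\item For all $v\in V$ and $x\in\R^n$, with $p=\nabla_x\phi(x,v)$,
\[
\sum_{k=1}^Na_k\phi^k(z^k,v)\ge S_N\big(\phi(x,v)+\ip{p}{\bar z-x}\big)+2P(\bp[p,v]).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:avg}.\end{proof}

The next three lemmas concern a fixed outer iteration $k$.

\begin{lemma}\label{lem:center}
\textbf{(Centers)} Let $K$ be a polyhedron of positive mass. Its center is well defined, and the following hold.
\begin{enumerate}[(a)]
\item For every $(d,r)\ne0$,
\[
\mass\big(K\cap\{\ip{d}{p-p_K}+\ip{r}{v-v_K}\ge2\sigma_k\|d\|\}\big)\le e^{-1/4}\mass(K).
\]
\item $\|p_K-p_1\|^2\le2\sigma_k^2\log\big(\mass(K_0)/\mass(K)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:center}.\end{proof}

\begin{lemma}\label{lem:cut}
\textbf{(Cuts)} For every inner step $j$ and all $p\in\R^n$, $v\in V$,
\begin{align}
C_j(p-g^k(v),v)&\ge\phi^k(z^k,v)+h(\xi_j)+\ip{p}{\xi_j-z^k},\label{eq:cutlow}\\
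C_j(p^\star-g^k(v),v)&\ge\phi^k(z^k,v)+h(x^\star)+\ip{p^\star}{x^\star-z^k},\label{eq:cutstar}\\
\nu_j-F^\star&\le\ip{s_j}{z^k-x^\star}-\frac\mu2\|\xi_j-x^\star\|^2-\frac{3\|d_j\|^2}{4\lambda_k}+\frac{7\gamma}{12a_k}.\label{eq:levelup}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:cut}.\end{proof}

We measure dual progress by
\[
Z_k=\int_V\exp\Big(-\frac1\gamma\min_{\bp}\Psi_k(\bp,v)\Big)dv,\qquad G_k=\log\frac{\mass(K_0)}{\mass(K_{J_k-1})},
\]
where the masses are those of iteration $k$. A single inner loop may be long. The following lemma shows that $\log Z_k$ then falls in proportion to its length.

\begin{lemma}\label{lem:loop}
\textbf{(Amortization)} The inner loop terminates, and
\[
G_k\ge\frac{J_k-1}{4},\qquad Z_k\le4e^{-G_k/2}Z_{k-1}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:loop}.\end{proof}

The movement of the center disturbs the primal sequence, but this costs only half of the gain $G_k/2$.

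\begin{lemma}\label{lem:primal}
\textbf{(Primal progress)}
\[
\sum_{k=1}^Na_k(\nu^k-F^\star)\le\frac{R^2}2+\frac{7\gamma N}{12}+\frac\gamma4\sum_{k=1}^NG_k .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:primal}.\end{proof}

\subsection{Convergence of BCM}

Let
\[
N_\epsilon=\min\left\{\sqrt{\frac{\beta R^2}{\epsilon}},~\sqrt{\frac\beta\mu}\,\log\Big(e+\frac{\mu R^2}{\epsilon}\Big)\right\},
\]
where the second entry is $+\infty$ if $\mu=0$. Up to a constant, this is the complexity of the accelerated proximal gradient method without constraints.

\begin{theorem}\label{thm:upper}
\textbf{(Additive complexity of BCM)} Suppose that Assumption \ref{asm} holds and $0<\epsilon\le\beta R^2$. Let $N$ be the smallest positive integer with $N\ge23(\lfloor\log_2N\rfloor+1)N_\epsilon$, and set
\[
\Gamma=N+m\log\Big(2+\frac{6DM}{\epsilon}\Big),\qquad \gamma=\frac{\epsilon S_N}{16\,\Gamma}.
\]
Then the output of BCM satisfies $\err(\hat x)\le\epsilon$, and $\sum_{k=1}^NJ_k\le129\,\Gamma$. In particular, BCM finds a point with $|F(\hat x)-F^\star|\le\epsilon$ and $\operatorname{viol}(\hat x)\le\epsilon/D$ using
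\[
O\Big(N_\epsilon\log(2N_\epsilon)+m\log\Big(2+\frac{DM}{\epsilon}\Big)\Big)
\]
calls to (O1)--(O3). The implied constant is absolute.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\begin{remark}
With $\kappa=\beta/\mu$, Theorem \ref{thm:upper} replaces the oracle bounds $\tilde O(m\sqrt\kappa)$ and $\tilde O(m/\sqrt\epsilon)$ of \cite{xu2022} by $\tilde O(m+\sqrt\kappa)$ and $\tilde O(m+1/\sqrt\epsilon)$. Up to logarithms, the constrained problem takes as many backward passes as one unconstrained problem plus one Jacobian. For the problem of \cite{zheng2025}, take $c(x)=Ax-b$ and $M=R\|A\|$. The linear rates in that paper require $h\equiv0$ and depend on the smallest non-zero singular value of $A$. Under strong convexity, Theorem \ref{thm:upper} gives a polylogarithmic dependence on $1/\epsilon$ for every $h$, and $A$ enters only through $m$ and $\log\|A\|$.
\end{remark}

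\begin{remark}
The proof uses the form of $V$ only through Assumption \ref{asm}(a), the relations \eqref{eq:KKT}, and the fact that $V$ is a convex body containing $v^\star$. It therefore also covers the minimization of $h+\max_{0\le i\le m}f_i$ with convex $\beta$-smooth $f_i$, when a minimizer lies in $X$. One takes $f=f_0$, $c_i=f_i-f_0$, $V=\{v\ge0:\sum_iv_i\le1\}$, and $D=1$, and lets $(x^\star,v^\star)$ be a saddle point of $L$ on $\R^n\times V$. Then $\max_{v\in V}L(x,v)-F^\star$ is the objective error.
\end{remark}

\subsection{A lower bound}

The second term in Theorem \ref{thm:upper} is nearly unavoidable, even when nothing about $f$ or the constraints has to be learned.

\begin{theorem}\label{thm:lower}
\textbf{(Cost of the constraints)} Let $m\ge3$, $n\ge2m+1$, $T=\lceil m/2\rceil$, and $R,D,M,\epsilon>0$. Fix $f\equiv0$, $x^0=0$, and the equality constraints $Ax=0$ with $A=\frac MR[\,I_m~~0\,]$. Suppose that a deterministic method returns a point with $\err(\hat x)\le\epsilon$ for every finite convex $h$ that satisfies Assumption \ref{asm} with $\mu=0$. Then its worst-case number of calls to (O3) is at least
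\[
(T-1)\left(\frac{\log(DM/(2\epsilon))}{\log(2^{20}T^6)}-1\right).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{remark}
In sufficiently high dimension, deterministic methods need $\Omega(\sqrt{\beta R^2/\epsilon})$ calls already for $h\equiv0$ and $c\equiv0$ \cite{nemirovski1983,nesterov2018}. Hence, for $\mu=0$, $m\ge3$, large $n$, and $DM/\epsilon\ge(11m)^{12}$, they need
\[
\Omega\Big(N_\epsilon+\frac{m\log(DM/\epsilon)}{\log m}\Big)
\]
calls in the worst case. Theorem \ref{thm:upper} exceeds this by a factor $\log(2N_\epsilon)$ in the first term and a factor $\log m$ in the second.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A dual model built from inaccurate primal points can change the order of the oracle complexity of constrained convex optimization. Under Assumption \ref{asm}, BCM handles $m$ smooth convex constraints with $O(N_\epsilon\log(2N_\epsilon)+m\log(1/\epsilon))$ oracle calls and never forms a Jacobian. For convex problems in high dimension and at high accuracy, this is optimal among deterministic methods up to logarithmic factors. We do not know whether those factors can be removed. It also remains open whether the same bound holds with centers that are as cheap to compute as the subproblems in \cite{zheng2025}.

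\appendix

\section{Proof for assisting lemmas}

We use two classical facts.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem} \cite{prekopa1973}: if $H(\theta,v)$ is log-concave, then so is $\theta\mapsto\int H(\theta,v)\,dv$.
\item \emph{Gr\"unbaum's inequality for densities} \cite{grunbaum1960,lovasz2007}: under a log-concave probability density on $\R^m$, a half-space whose boundary contains the mean has probability at most $1-1/e$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

(a) Call the exponent of the largest power of two dividing $i$ the \emph{height} of $i$. The integers $1,\ldots,N$ have at most $B$ different heights. If $i<l\le k$ have the same height, then $i'<l$, so $i\notin I_k$. Thus the elements of $I_k\cup\{k\}$ have distinct heights, and $|I_k|\le B-1$. Since $w_i$ increases with $i$, we get $W_k\ge S_k-(B-1)w_k=w_k$.

Heights increase strictly along $k,k',k'',\ldots$, so at most $B$ terms of this sequence are at most $N$. The vector $p^k$ is the sum of the differences $p^i-p^{i'}$ over these terms. The Cauchy--Schwarz inequality gives
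\[
P(\bp)\ge\frac{w_k}{4\beta B}\|p^k\|^2=\frac\gamma{2\sigma_k^2}\|p^k\|^2 .
\]
For $\bp=(p,\ldots,p)$, only the indices $i\le N$ with $i'>N$ contribute to \eqref{eq:P}. They form the set $I_N\cup\{N\}$, and their weights sum to at most $S_N$. This proves the last claim.

(b) Fix $v$ and omit it from the notation. Let $E_k=\{i\ge1:i'=k\}$. For $k\ge2$, the set $I_{k-1}\cup\{k-1\}$ is the disjoint union of $I_k$ and $E_k$. Subtracting \eqref{eq:avg} at $k-1$ from \eqref{eq:avg} at $k$ gives, with $W_0=w_0=0$,
\begin{equation}\label{eq:rec}
W_kx^k=a_kz^k+(W_{k-1}-w_{k-1})x^{k-1}+\sum_{i\in E_k}w_ix^i .
\end{equation}
The coefficients on the right are nonnegative and sum to $W_k$.

Set $\Phi_0=0$ and $\Phi_k=W_k\phi(x^k)+\sum_{i\in I_k}w_i\phi(x^i)$. The same decomposition of the index sets gives
\[
\Phi_k-\Phi_{k-1}=W_k\phi(x^k)-(W_{k-1}-w_{k-1})\phi(x^{k-1})-\sum_{i\in E_k}w_i\phi(x^i).
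\]
The function $\phi^k$ is affine and $\phi^k(x^k)=\phi(x^k)$, so \eqref{eq:rec} expresses $W_k\phi(x^k)$ as the corresponding combination of values of $\phi^k$. By \eqref{eq:smooth}, $\phi^k(x^i)\le\phi(x^i)-\frac1{2\beta}\|g^i-g^k\|^2$. Therefore
\[
\Phi_k-\Phi_{k-1}\le a_k\phi^k(z^k)-\frac1{2\beta}\sum_{i\in E_k}w_i\|g^i-g^k\|^2 .
\]
Summing over $k$ yields
\begin{equation}\label{eq:sum1}
\sum_{k=1}^Na_k\phi^k(z^k)\ge\Phi_N+\frac1{2\beta}\sum_{i:\,i'\le N}w_i\|g^i-g^{i'}\|^2 .
\end{equation}
Again by \eqref{eq:smooth}, $\phi(x^i)\ge\phi(x)+\ip{p}{x^i-x}+\frac1{2\beta}\|g^i-p\|^2$. Using \eqref{eq:avg} at $k=N$ and $W_N\ge w_N$, we obtain
\begin{equation}\label{eq:sum2}
\Phi_N\ge S_N\big(\phi(x)+\ip{p}{\bar z-x}\big)+\frac1{2\beta}\sum_{i\le N<i'}w_i\|g^i-p\|^2 .
\end{equation}
The last terms of \eqref{eq:sum1} and \eqref{eq:sum2} add up to $2P(\bp[p,v])$. \qed

\subsection{Proof of Lemma \ref{lem:center}}\label{app:center}

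Write $\sigma=\sigma_k$. By Lemma \ref{lem:avg}(a), the quadratic form $P$ is positive definite and $P(\bp)-\frac\gamma{2\sigma^2}\|p^k\|^2$ is positive semidefinite. The function $\Psi_{k-1}-P$ is finite and convex. Since partial minimization preserves convexity, $\psi$ is finite and
\begin{equation}\label{eq:strong}
\psi_0(p,v)=\psi(p,v)-\frac{\|p\|^2}{2\sigma^2}\quad\text{is jointly convex.}
\end{equation}
It follows that $\rho_K$ is log-concave and that $\pi_K(v)$ is unique and depends measurably on $v$. As $V$ is compact, $\psi$ grows quadratically in $p$, uniformly over $v\in V$. Hence the integrals in \eqref{eq:center} and below are finite, and $v_K\in V$.

We adapt the Pr\'ekopa--Leindler approach to concentration \cite{bobkov2000}. For $\theta\in\R^n$, define
\[
\Lambda_K(\theta)=\log\int_V\sup_{p:\,(p,v)\in K}e^{\ip\theta p-\psi(p,v)}\,dv .
\]
We claim that
\begin{equation}\label{eq:laplace}
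\ip{\theta}{p_K}\le\Lambda_K(\theta)-\log\mass(K)\le\ip\theta{p_K}+\frac{\sigma^2}2\|\theta\|^2 .
\end{equation}
The left inequality follows by choosing $p=\pi_K(v)$ and applying Jensen's inequality. For the right one, note that by \eqref{eq:strong} the function
\[
\ip\theta p-\psi(p,v)-\frac{\sigma^2}2\|\theta\|^2=-\frac{\|p-\sigma^2\theta\|^2}{2\sigma^2}-\psi_0(p,v)
\]
is concave in $(\theta,p,v)$. Maximizing over $p$ with $(p,v)\in K$ and applying Pr\'ekopa's theorem shows that $\chi(\theta)=\Lambda_K(\theta)-\frac{\sigma^2}2\|\theta\|^2$ is concave. Let $y$ be a supergradient of $\chi$ at $0$. The left inequality in \eqref{eq:laplace} gives
\[
\ip\theta{p_K}-\frac{\sigma^2}2\|\theta\|^2\le\chi(\theta)-\chi(0)\le\ip\theta y\qquad\text{for all }\theta .
\]
This forces $y=p_K$ and proves \eqref{eq:laplace}.

(a) If $d=0$, then $r\ne0$, and the claim follows from Gr\"unbaum's inequality because $1-1/e<e^{-1/4}$. Let $d\ne0$. Every point of the set in question satisfies
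\[
\ip r{v-v_K}>0\qquad\text{or}\qquad\ip d{p-p_K}\ge2\sigma\|d\|.
\]
By Gr\"unbaum's inequality, the multipliers satisfying the first condition contribute at most $(1-1/e)\mass(K)$. With $\theta=2d/(\sigma\|d\|)$, the second condition reads $\ip\theta{p-p_K}\ge4$. By \eqref{eq:laplace}, the part of $K$ where it holds has mass at most
\[
\exp\big(\Lambda_K(\theta)-\ip\theta{p_K}-4\big)\le e^{-2}\mass(K).
\]
The claim follows since $1-e^{-1}+e^{-2}<0.77<e^{-1/4}$.

(b) We have $\Lambda_K\le\Lambda_{K_0}$ and $p_{K_0}=p_1$. Applying \eqref{eq:laplace} to both sets gives
\[
\ip{\theta}{p_K-p_1}-\frac{\sigma^2}2\|\theta\|^2\le\log\frac{\mass(K_0)}{\mass(K)} .
\]
Take $\theta=(p_K-p_1)/\sigma^2$. \qed

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}

By \eqref{eq:smooth} and the choice of $t_j$, for all $p$ and all $v\in V$,
\begin{equation}\label{eq:sandwich}
0\le C_j(p,v)-\phi^k(\xi_j,v)-h(\xi_j)-\ip p{d_j}\le\frac{\beta t_j}2\|\xi_j-x^k\|^2\le\frac\gamma{4a_k}.
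\end{equation}
Since $\phi^k(\xi_j,v)=\phi^k(z^k,v)+\ip{g^k(v)}{d_j}$, the left inequality gives \eqref{eq:cutlow}. By \eqref{eq:KKT}, $x^\star$ minimizes $h+\ip{p^\star}{\cdot}$, so \eqref{eq:cutlow} with $p=p^\star$ gives \eqref{eq:cutstar}.

The optimality condition of \eqref{eq:trial} says that $s_j$ is a subgradient of $\phi^k(\cdot,v_j)+h$ at $\xi_j$. Since $v_j\in V$,
\[
F^\star\ge L(x^\star,v_j)\ge\phi^k(x^\star,v_j)+h(x^\star)\ge\phi^k(\xi_j,v_j)+h(\xi_j)+\ip{s_j}{x^\star-\xi_j}+\frac\mu2\|\xi_j-x^\star\|^2 .
\]
Combine this with \eqref{eq:level}, \eqref{eq:sandwich}, and $\ip{s_j+p_j}{d_j}=-\|d_j\|^2/\lambda_k$ to get
\[
\nu_j-F^\star\le\ip{s_j}{z^k-x^\star}-\frac\mu2\|\xi_j-x^\star\|^2-\frac{\|d_j\|^2}{\lambda_k}+2\sigma_k\|d_j\|+\frac\gamma{4a_k}.
\]
Finally, $2\sigma_k\|d_j\|\le\|d_j\|^2/(4\lambda_k)+4\lambda_k\sigma_k^2$, and \eqref{eq:weights} gives
\begin{equation}\label{eq:als}
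a_k\lambda_k\sigma_k^2=\frac{2\gamma}{25}\le\frac\gamma{12}.
\end{equation}
Since $\frac13+\frac14=\frac7{12}$, this proves \eqref{eq:levelup}. \qed

\subsection{Proof of Lemma \ref{lem:loop}}\label{app:loop}

For $j\ge1$, let $\omega_j(t)=\mass(K_j(t))/\mass(K_0)$. This ratio lies in $[0,1]$, is nondecreasing in $t$, and is nonincreasing in $j$. The function $(t,v)\mapsto\inf\{\psi(p,v):(p,v)\in K_j(t)\}$ is convex, so $\omega_j$ is log-concave by Pr\'ekopa's theorem.

\emph{Steps at which the test fails.} Suppose that \eqref{eq:stop} fails at $j$, that is, $\omega_j(-1)>e^{-2}\omega_j(0)$. Then $\omega_j(0)>0$, so the next center exists. Log-concavity gives
\begin{equation}\label{eq:right}
\omega_j(t)\le e^{2t}\omega_j(0)\qquad(t\ge0).
\end{equation}
The cut $C_j$ is not constant, since otherwise $C_j\equiv\nu_j$ and $K_j(-1)$ would be empty. Its gradient in $p$ is $d_j$, and $K_j\subseteq K_{j-1}\cap\{C_j\ge\nu_j\}$. Hence Lemma \ref{lem:center}(a) gives $\mass(K_j)\le e^{-1/4}\mass(K_{j-1})$. The test also failed at all earlier steps, so
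\begin{equation}\label{eq:shrink}
\omega_j(0)\le e^{-j/4}.
\end{equation}

\emph{Termination.} Suppose that the test never holds. Then $\ell_j=-\log\omega_j(0)$ tends to infinity by \eqref{eq:shrink}. Lemma \ref{lem:center}(b) gives $\|p_i-p_1\|\le\sigma_k\sqrt{2\ell_j}$ for $i\le j$. Substitute $s_i=-p_i-d_i/\lambda_k$ into \eqref{eq:levelup} and maximize over $d_i$. This shows that $\max_{i\le j}\nu_i\le\theta_1(1+\sqrt{\ell_j})$ for a constant $\theta_1$ independent of $j$.

By \eqref{eq:cutstar}, all cuts are bounded below by one constant on the compact set $\{(p^\star-g^k(v),v):v\in V\}$. This set therefore lies in $K_j(\theta_2(1+\sqrt{\ell_j}))$ for some $\theta_2>0$ independent of $j$. With \eqref{eq:right}, we obtain
\[
0<\frac{1}{\mass(K_0)}\int_Ve^{-\psi(p^\star-g^k(v),v)}dv\le\exp\big(2\theta_2(1+\sqrt{\ell_j})-\ell_j\big).
\]
The right side tends to zero, which is a contradiction.

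\emph{Decrease of $Z_k$.} Let $J=J_k$ and $\zeta=e^{-G_k}$. Then $\zeta=1$ if $J=1$, and $\zeta=\omega_{J-1}(0)$ otherwise. Thus \eqref{eq:shrink} gives $G_k\ge(J-1)/4$. Moreover,
\begin{equation}\label{eq:three}
\omega_J(t)\le\begin{cases}\zeta e^{2t},&t\le-1,\\ \zeta,&-1\le t\le0,\\ \min\{1,\zeta e^{2t}\},&t\ge0.\end{cases}
\end{equation}
The second case follows from monotonicity. The first follows from \eqref{eq:stop}, log-concavity, and $\omega_J(0)\le\zeta$. The third is trivial for $J=1$, and otherwise follows from $\omega_J\le\omega_{J-1}$ and \eqref{eq:right}.

Let $\Delta=a_k(\nu^k-\hat q^k)/\gamma$, so that $K_J(t)=\{\Delta\le t\}$. For every $(p,v)$,
\[
e^{-\psi(p,v)-\Delta(p,v)}=\int_{\Delta(p,v)}^\infty e^{-t}e^{-\psi(p,v)}dt\le\int_\R e^{-t}\rho_{K_J(t)}(v)\,dt .
\]
Take the supremum over $p$ and integrate over $V$. By \eqref{eq:psi} and \eqref{eq:Psi}, the left side becomes $Z_k$. Since $Z_{k-1}=\mass(K_0)$, the bounds \eqref{eq:three} give
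\[
\frac{Z_k}{Z_{k-1}}\le\int_\R e^{-t}\omega_J(t)\,dt\le\frac\zeta e+(e-1)\zeta+(2\sqrt\zeta-\zeta)\le4\sqrt\zeta .
\]
This is the second claim. \qed

\subsection{Proof of Lemma \ref{lem:primal}}\label{app:primal}

Fix $k$ and let $j$ be the index used in \eqref{eq:u}. Abbreviate $u=u^{k-1}$, $\tilde u=\tilde u^k$, $z=z^k$, and $\lambda=\lambda_k$. Since $x^\star,\tilde u\in X$, the optimality conditions of the two projections and Young's inequality give
\begin{align*}
2\lambda\ip{s_j}{\tilde u-x^\star}&\le\|u-x^\star\|^2-\|\tilde u-x^\star\|^2-\|u-\tilde u\|^2,\\
2\lambda\ip{-p_1}{z-\tilde u}&\le\|u-\tilde u\|^2-\|z-\tilde u\|^2,\\
2\lambda\ip{s_j+p_1}{z-\tilde u}&\le\lambda^2\|s_j+p_1\|^2+\|z-\tilde u\|^2 .
\end{align*}
The left sides add up to $2\lambda\ip{s_j}{z-x^\star}$. Since $K_{j-1}\supseteq K_{J_k-1}$, Lemma \ref{lem:center}(b) gives $\|p_j-p_1\|^2\le2\sigma_k^2G_k$. Hence
\[
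\lambda^2\|s_j+p_1\|^2=\|d_j+\lambda(p_j-p_1)\|^2\le\frac32\|d_j\|^2+6\lambda^2\sigma_k^2G_k .
\]
Add the three inequalities, multiply by $a_k/(2\lambda)=\tau_{k-1}/2$, and use \eqref{eq:als}:
\[
a_k\ip{s_j}{z-x^\star}\le\frac{\tau_{k-1}}2\big(\|u-x^\star\|^2-\|\tilde u-x^\star\|^2\big)+\frac{3a_k\|d_j\|^2}{4\lambda}+\frac{\gamma G_k}4 .
\]
By \eqref{eq:u} and convexity, $\tau_k\|u^k-x^\star\|^2\le\tau_{k-1}\|\tilde u-x^\star\|^2+\mu a_k\|\xi_j-x^\star\|^2$. Combining these two inequalities with \eqref{eq:levelup} gives
\[
a_k(\nu^k-F^\star)\le\frac{\tau_{k-1}}2\|u^{k-1}-x^\star\|^2-\frac{\tau_k}2\|u^k-x^\star\|^2+\frac{7\gamma}{12}+\frac{\gamma G_k}4 .
\]
Sum over $k$ and use $\tau_0=1$ and $\|u^0-x^\star\|\le R$. \qed

\section{Proof for the upper and lower bounds}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Step 1: growth of the weights.} We show that
\begin{equation}\label{eq:SN}
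S_N\ge4R^2/\epsilon .
\end{equation}
By \eqref{eq:weights}, $\sqrt{S_k}-\sqrt{S_{k-1}}\ge a_k/(2\sqrt{S_k})\ge1/(10B\sqrt\beta)$. Hence $S_k\ge k^2/(100\beta B^2)$. Since $N\ge23BN_\epsilon$, this proves \eqref{eq:SN} when $N_\epsilon=\sqrt{\beta R^2/\epsilon}$.

Otherwise, let $\kappa=\beta/\mu\ge1$ and $k_0=\lceil10B\sqrt\kappa\rceil\le11B\sqrt\kappa$. Then $S_{k_0}\ge1/\mu$ and $N-k_0\ge12B\sqrt\kappa\log(e+\mu R^2/\epsilon)$. Since $\tau_{k-1}\ge\mu S_{k-1}$, \eqref{eq:weights} also gives
\[
S_k\ge\Big(1+\frac1{5B\sqrt\kappa}\Big)S_{k-1}\ge e^{1/(6B\sqrt\kappa)}S_{k-1}.
\]
Thus $S_N\ge(e+\mu R^2/\epsilon)^2/\mu\ge4R^2/\epsilon$.

For the remaining steps, set
\[
U(v)=\min_{\bp}\Psi_N(\bp,v),\qquad\Theta=\sum_{k=1}^Na_k(\nu^k-F^\star).
\]
The function $U$ is finite and convex.

\emph{Step 2: the minimum of $U$ controls the error.} Choose $v\in V$ with $L(\hat x,v)=F^\star+\err(\hat x)$, and let $p=\nabla_x\phi(\hat x,v)$. By \eqref{eq:cutlow}, \eqref{eq:output}, the convexity of $h$, and Lemma \ref{lem:avg}(b) with $x=\hat x$,
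\begin{align*}
\sum_{k}a_k\sum_j\alpha^k_jC^k_j(p-g^k(v),v)&\ge\sum_ka_k\phi^k(z^k,v)+S_Nh(\hat x)+S_N\ip p{\hat x-\bar z}\\
&\ge S_NL(\hat x,v)+2P(\bp[p,v]).
\end{align*}
Therefore $\Psi^\alpha(\bp[p,v],v)\le\Theta-S_N\err(\hat x)$. By \eqref{eq:minimax},
\begin{equation}\label{eq:Umin}
\min_VU\le\Theta-S_N\err(\hat x).
\end{equation}

\emph{Step 3: a bound on the maximum of $U$.} Let $v\in V$ be arbitrary and $p=\nabla_x\phi(x^\star,v)$. By \eqref{eq:cutstar} and Lemma \ref{lem:avg}(b) with $x=x^\star$,
\[
\sum_ka_k\hat q^k(p^\star-g^k(v),v)\ge S_N\big(L(x^\star,v)+\ip{p-p^\star}{\bar z-x^\star}\big)+2P(\bp[p,v]).
\]
Since $P$ is a positive definite quadratic form, Lemma \ref{lem:avg}(a) gives
\[
P(\bp[p^\star,v])\le2P(\bp[p,v])+\frac{S_N}{2\beta}\|p-p^\star\|^2 .
\]
By \eqref{eq:KKT}, $F^\star-L(x^\star,v)\le3D\|c(x^\star)\|$ and $\|p-p^\star\|\le3D\|c'(x^\star)\|$. Also $\|\bar z-x^\star\|\le2R$, because both points lie in $X$. Evaluating $\Psi_N$ at $(\bp[p^\star,v],v)$ therefore yields
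\begin{equation}\label{eq:Umax}
\max_VU\le\Theta+S_NH,\qquad H=6DM+\frac{9D^2M^2}{2\beta R^2}.
\end{equation}

\emph{Step 4: comparison of volumes.} Let $\delta=(2+6DM/\epsilon)^{-2}\le1/4$. Since $\epsilon\le\beta R^2$, we have $\delta H\le\epsilon/4$. Let $v^\circ$ minimize $U$ on $V$. The set $(1-\delta)v^\circ+\delta V$ lies in $V$ and has volume $\delta^mZ_0$, because $Z_0$ is the volume of $V$. On this set, convexity and \eqref{eq:Umin}--\eqref{eq:Umax} give
\[
U\le\Theta-(1-\delta)S_N\err(\hat x)+\frac{\epsilon S_N}4 .
\]
Together with Lemma \ref{lem:loop}, this implies
\[
m\log\delta-\frac1\gamma\Big(\Theta-(1-\delta)S_N\err(\hat x)+\frac{\epsilon S_N}4\Big)\le\log\frac{Z_N}{Z_0}\le N\log4-\frac12\sum_kG_k .
\]
Now bound $\Theta$ by Lemma \ref{lem:primal}, and use $\frac7{12}+\log4<2$, \eqref{eq:SN}, and the value of $\gamma$:
\begin{equation}\label{eq:master}
(1-\delta)S_N\err(\hat x)+\frac\gamma4\sum_kG_k\le\frac{R^2}2+\frac{\epsilon S_N}4+2\gamma\Gamma\le\frac{\epsilon S_N}2=8\gamma\Gamma .
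\end{equation}
Both terms on the left are nonnegative. Hence $\err(\hat x)\le\epsilon$ and $\sum_kG_k\le32\Gamma$. By Lemma \ref{lem:loop},
\[
\sum_kJ_k\le N+4\sum_kG_k\le129\,\Gamma .
\]
The total number of oracle calls is $N+3\sum_kJ_k$. Since $N_\epsilon\ge1$, we have $N=O(N_\epsilon\log(2N_\epsilon))$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use a chain of alternating links, as in the proximal lower bounds of Woodworth and Srebro \cite{woodworth2016}, and repeat it at decreasing scales.

Let $Y=\operatorname{Null}(A)$, so that $\dim Y^\perp=m$ and $\dim Y\ge m+1$. We say that a finite convex function $h$ has \emph{core} $(\bar x,g,\kappa,r)$ if $\bar x\in Y$, $g\in Y^\perp$, $\kappa,r>0$, and
\[
h(x)\ge h(\bar x)+\ip g{x-\bar x}+\frac\kappa2\|x-\bar x\|^2\qquad\text{for all }x,
\]
with equality on the \emph{core ball} $\{\|x-\bar x\|\le r\}$. In this case $\bar x$ is optimal, with a multiplier $v^\star$ given by $A^Tv^\star=-g$. Its norm is $R\|g\|/M$. If this norm is at most $D$, then
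\begin{equation}\label{eq:coreerr}
\err(x)\ge L(x,v^\star)-F^\star\ge\frac{\kappa r^2}2\qquad\text{outside the core ball.}
\end{equation}
We also use a simple observation. If $h_2\ge h_1$ and the two functions agree at $\xi=\prox_{\lambda h_1}(s)$, then (O3) gives the same answer for $h_1$ and $h_2$ at the query $(s,\lambda)$.

\medskip
\emph{Claim.} Let $h$ have core $(\bar x,g,\kappa,r)$. One can answer $T-1$ adaptive queries to (O3) and then, given any point $\hat x$, construct a finite convex $h_+\ge h$ with a core $(\bar x_+,g_+,\kappa_+,r_+)$ such that:
\begin{enumerate}[(i)]
\item the answers are correct for $h_+$, and $h_+=h$ outside the old core ball;
\item the new core ball lies in the old one and contains neither $\hat x$ nor any of the answers;
\item $\kappa_+r_+^2=2^{-20}T^{-6}\kappa r^2$, $\ \kappa_+r_+\le\kappa r/2$, and $\|g_+-g\|\le\kappa r/2$.
\end{enumerate}

\emph{Proof of the claim.} Replace $h$ by $x\mapsto(h(\bar x+rx)-h(\bar x)-r\ip gx)/(\kappa r^2)$. This transforms proximal queries into proximal queries. We may thus assume that $h\ge\frac12\|\cdot\|^2$, with equality on the unit ball.

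On receiving the $t$-th query $(s_t,\lambda_t)$, choose unit vectors $y_t\in Y$ and $b_t\in Y^\perp$ orthogonal to all previously chosen vectors and to $s_1,\ldots,s_t$. After the last query, choose $y_T$ and $b_T$ orthogonal to all previous vectors and queries, with $y_T\perp\hat x$ as well. Each choice imposes at most $2T-2<m$ conditions in $Y^\perp$ and at most $2T-1\le m$ conditions in $Y$, so it is possible. Put
\[
n_1=y_1+b_1,\qquad n_t=y_t+b_t-y_{t-1}+b_{t-1}\quad(2\le t\le T).
\]
These vectors are pairwise orthogonal and have norm at most $2$. Moreover, $n_i\perp s_t$ for $i>t$. With $\delta=1/(4T)$ and $\eta=1/(4T^2)$, define
\[
Q_t(x)=\frac18+\frac1{32}\Big[(\ip{n_1}x-\delta)^2+\sum_{i=2}^t\ip{n_i}x^2+\eta\|x\|^2\Big],\qquad Q=Q_T .
\]
For $\|x\|\ge1$, the bracket is at most $(2\|x\|+\delta)^2+\eta\|x\|^2\le6\|x\|^2$. Hence $Q_t\le Q<h$ there.

Answer the $t$-th query according to the function $\max\{h,Q_t\}$, and let $\xi_t$ be the point returned. If $\|\xi_t\|<1$, the optimality condition gives
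\[
s_t-\xi_t=\lambda_t\big(\theta\xi_t+(1-\theta)\nabla Q_t(\xi_t)\big)\qquad\text{for some }\theta\in[0,1].
\]
Thus $\xi_t\in\operatorname{span}\{s_t,n_1,\ldots,n_t\}$, and consequently
\begin{equation}\label{eq:hidden}
\|\xi_t\|<1\quad\Longrightarrow\quad Q(\xi_t)=Q_t(\xi_t)\ \text{ and }\ \ip{y_T}{\xi_t}=0 .
\end{equation}

Let $\bar x_+$ minimize $Q$ over $Y$, and let $g_+=\nabla Q(\bar x_+)\in Y^\perp$. Comparison with the point $\delta\sum_ty_t$ shows that the bracket at $\bar x_+$ is at most $\eta T\delta^2$. Hence $\|\bar x_+\|\le\sqrt T\delta\le\frac14$. On $Y$ we have $\sum_t\ip{n_t}x=\ip{y_T}x$. The Cauchy--Schwarz inequality therefore gives $(\ip{y_T}{\bar x_+}-\delta)^2\le\eta T^2\delta^2=\delta^2/4$, so
\begin{equation}\label{eq:far}
\ip{y_T}{\bar x_+}\ge\delta/2 .
\end{equation}

Set $\kappa_+=\eta/32$ and $r_+=\sqrt{\kappa_+}\,\delta/2$. The eigenvalues of $\nabla^2Q$ lie in $[2\kappa_+,1]$. Since $Q\ge\frac18$, we get $\|g_+\|^2\le2(Q(\bar x_+)-\frac18)\le\frac14$. The other two statements in (iii) follow by substitution. Define
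\[
Q_+(x)=Q(\bar x_+)+\frac{\kappa_+\delta^2}8+\ip{g_+}{x-\bar x_+}+\frac{\kappa_+}2\|x-\bar x_+\|^2,\qquad h_+=\max\{h,Q,Q_+\}.
\]
The eigenvalue bounds give $Q_+\le Q$ when $\|x-\bar x_+\|\ge\delta/2$, and $Q_+\ge Q$ when $\|x-\bar x_+\|\le r_+$. On the latter ball, $\|x\|\le\frac12$ and hence $h\le\frac18\le Q$. So $h_+$ has core $(\bar x_+,g_+,\kappa_+,r_+)$, and its core ball lies in the unit ball.

Points of norm at least $1$ are at distance at least $\frac34$ from $\bar x_+$, so $h_+=h$ at these points. By \eqref{eq:hidden} and \eqref{eq:far}, the point $\hat x$ and all answers are at distance at least $\delta/2>r_+$ from $\bar x_+$. This proves (ii). It also shows that $h_+$, which majorizes $\max\{h,Q_t\}$, agrees with this function at $\xi_t$. This proves (i) and completes the proof of the claim.

\medskip
Now suppose that the method makes at most $q$ calls to (O3) on every admissible $h$. Start from $h=\frac{DM}{2R^2}\|\cdot\|^2$, which has core $(0,0,DM/R^2,R)$. Apply the claim $\ell=\lfloor q/(T-1)\rfloor+1$ times, adding dummy queries once the method has stopped. Earlier answers remain correct, because they lie outside all later core balls.

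The center of the final core has norm at most $R$ by (ii), and its vector $g$ satisfies $\|g\|\le DM/R$ by (iii). The final function is therefore admissible, and the method stops within these $\ell(T-1)>q$ queries. In the last application of the claim, take $\hat x$ to be its output. By (ii), (iii), and \eqref{eq:coreerr},
\[
\epsilon\ge\err(\hat x)\ge\frac{DM}{2}\,(2^{20}T^6)^{-\ell}.
\]
Taking logarithms and using $\ell\le q/(T-1)+1$ proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{zheng2025} Z. Zheng, T. Liu, X. Wu. Primal-dual bundle methods for linear equality-constrained problems. arXiv:2511.14069, 2025.

\bibitem{xu2022} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.} 32, 2022. arXiv:2010.02282.

\bibitem{nesterov2018} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

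\bibitem{nemirovski2004} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.

\bibitem{hamedani2021} E. Y. Hamedani, N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. \emph{SIAM J. Optim.} 31, 2021.

\bibitem{ouyang2021} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.

\bibitem{zhang2022} Z. Zhang, G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

\bibitem{usmanova2021} I. Usmanova, M. Kamgarpour, A. Krause, K. Y. Levy. Fast projection onto convex smooth constraints. \emph{ICML}, 2021.

\bibitem{gladin2021} E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. \emph{MOTOR}, 2021.

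\bibitem{fomin2026} I. Fomin, A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

\bibitem{levin1965} A. Y. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.} 6, 1965.

\bibitem{newman1965} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM} 12, 1965.

\bibitem{lnn1995} C. Lemar\'echal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. \emph{Math. Program.} 69, 1995.

\bibitem{cover1991} T. M. Cover. Universal portfolios. \emph{Math. Finance} 1, 1991.

\bibitem{rakhlin2013} A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.

\bibitem{wang2018} J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.

\bibitem{cutkosky2019} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.

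\bibitem{dantzig1960} G. B. Dantzig, P. Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.} 8, 1960.

\bibitem{fenwick1994} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Softw. Pract. Exper.} 24, 1994.

\bibitem{sion1958} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.

\bibitem{bertsimas2004} D. Bertsimas, S. Vempala. Solving convex programs by random walks. \emph{J. ACM} 51, 2004.

\bibitem{nemirovski1983} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{prekopa1973} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{grunbaum1960} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.

\bibitem{lovasz2007} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

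\bibitem{bobkov2000} S. G. Bobkov, M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.

\bibitem{woodworth2016} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\end{thebibliography}

\end{document}
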